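\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of the Mean Square Error Bound for\\
Multilevel Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we revisit the multilevel sequential Monte Carlo (MLSMC)
estimator used by Chada, Jasra, Law and Singh \cite{CJLS} for Bayesian neural
networks with trace-class priors. Their main result bounds its mean square error
(MSE) by a sum over levels plus a double sum of cross terms. The proof relies on
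mixing of the Markov kernels and on the covariance calculations of \cite{BJLTZ}.
We give a self-contained proof from a telescoping sum and one identity for the
difference of two ratios of sample means. It uses only second moments and no
mixing condition, and it shows that the cross terms can be deleted from the bound.
\end{abstract}

\section{Introduction}

Trace-class neural network (TNN) priors \cite{SS} make a network converge strongly
as its width grows. The width can then serve as the level in multilevel Monte
Carlo (MLMC) \cite{Giles,Heinrich}. Since the posteriors cannot be sampled
directly, Chada et al.\ \cite{CJLS} use the MLSMC sampler of \cite{BJLMZ,BJLTZ},
and their main theorem, \cite[Proposition 3.1]{CJLS}, bounds the MSE uniformly in
the number of levels. The difficulty is that the estimated increments are biased,
being ratios, and dependent, being computed from one particle system.

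The closest earlier work is Beskos et al.\ \cite[Theorem 3.1]{BJLTZ}. There the
squared error is expanded over pairs of levels, and each cross term is split into
four. The particle errors in these are written as martingale terms plus
remainders, and the resulting products are bounded in an appendix, using higher
moments and the exponential stability that comes from mixing. The proofs in
\cite{BJLMZ} and \cite{CJLS} add further terms and then refer back to this
calculation. Drift conditions for the same type of result are given in \cite{DJL}.
Other authors avoid the calculation by changing the estimator, to a ratio of
unnormalized multilevel estimators \cite{JLWY} or to one built from independent
transported lineages \cite{BDJ}. This leaves the following question.
\begin{center}
\emph{Can the MLSMC estimator itself be analyzed without estimating the
covariances between levels?}
\end{center}
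It can, if the error is grouped by the level at which it is \emph{created}, rather
than by the increment in which it appears. Given the past, the error created at
one level is a function of an i.i.d.\ sample. Its mean and second moment are all
that we need, and both follow from the identity \eqref{eq:key}.

The ingredients have precedents. Telescoping over local sampling errors is
standard for Feynman--Kac models \cite[Chapter 7]{DM}; we apply it to the whole
nonlinear increment. Writing the bias of a ratio as a covariance goes back to
Hartley and Ross \cite{HR}, and Lemma \ref{lem:ratio} is a two-ratio version of the
familiar bounds for self-normalized importance sampling \cite{APSS}. Differences of
ratios also occur in the analysis of multilevel particle filters \cite{JKLZ}. Tail
sums of the deviations of the weights are used, together with mixing, to control
the Feynman--Kac semigroup in \cite[Appendix B]{DJLZ}. Geometric decay is used to
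absorb cross terms in \cite[Section 3.3]{BJLTZ} and \cite[Corollary 3.2]{BDJ}.

\subsection{Contributions}

\begin{itemize}
\item We prove \cite[Proposition 3.1]{CJLS} without invoking any theorem on
particle methods. The tools are the Cauchy--Schwarz and triangle inequalities and
the orthogonality of martingale differences.
\item We use fewer hypotheses. The mixing condition, the bounds on the prior
density and the ordering of the sample sizes are dropped, and moments of order
$r\geq3$ are replaced by second moments.
\item We obtain a stronger conclusion: the MSE obeys the same bound as for MLMC
with independent levels.
\end{itemize}

\subsection{Outline}

Section \ref{sec:model} fixes the model. Section \ref{sec:algo} gives the
algorithm and the main result, and compares the result with that of \cite{CJLS}.
Section \ref{sec:tnn} checks the assumptions for a bounded trace-class prior, and
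Section \ref{sec:conc} concludes. The complete proof is in Appendix \ref{app:proofs}.

\section{Model Formulation}\label{sec:model}

In this section we recall the part of the setting of \cite{CJLS} that the theorem
needs. We are given data $(x_1,y_1),\dots,(x_N,y_N)$ and a test input $x$. At level
$l\in\bbN$ the hidden layers of the network have width $n_l=2^l$. For $l\geq2$ its
parameter is
\[
\theta_l=(\theta_{l-1},\tilde\theta_l)\in\Theta_l=\Theta_{l-1}\times\tilde\Theta_l,
\]
where $\tilde\theta_l$ collects the new weights and biases. The output at $x$ is
$f_l=f_l(x,\theta_l)$, which is scalar as in \cite[Proposition 3.1]{CJLS}. Functions
on $\Theta_{l-1}$ are also regarded as functions on $\Theta_l$. With likelihood
$p_l(\theta_l)=p_l(y_{1:N}|\theta_l)>0$ and prior density $\overline\pi_l$, the
posterior is
\[
\pi_l(\theta_l)\propto p_l(\theta_l)\,\overline\pi_l(\theta_l).
\]
We use the same symbol for a density and its measure. For a measure $\mu$ and a
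kernel $M$ we write $\mu(\varphi)=\int\varphi\,d\mu$ and
$M(\varphi)(\theta)=\int\varphi(\theta')M(\theta,d\theta')$. The target is the
posterior predictive mean
\[
\pi_L(f_L)=\sum_{l=1}^L\{\pi_l(f_l)-\pi_{l-1}(f_{l-1})\},
\]
with the conventions $f_0=0$ and $\pi_0(f_0)=0$.

\section{Algorithm and Main Result}\label{sec:algo}

In this section we describe the sampler of \cite{CJLS} and state the bound on its
MSE.

\subsection{Algorithm}

Let $q_1$ be a positive probability density on $\Theta_1$. As in
\cite[Section 3.2]{CJLS}, new parameters are proposed from the conditional prior,
so that
$\overline\pi_l(\theta_l)=\overline\pi_{l-1}(\theta_{l-1})q_l(\tilde\theta_l|\theta_{l-1})$
for $l\geq2$. The weights are
\[
G_1=\frac{p_1\overline\pi_1}{q_1},\qquad G_l=\frac{p_l}{p_{l-1}}\quad(l\geq2).
\]
Given a $\pi_l$-invariant Markov kernel $K_l$ and a probability measure $\nu$ on
$\Theta_l$, put
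\[
M_l(\theta_l,d\theta'_{l+1})
=K_l(\theta_l,d\theta'_l)\,q_{l+1}(\tilde\theta'_{l+1}|\theta'_l)\,d\tilde\theta'_{l+1},
\qquad
\Phi_l(\nu)(\varphi)=\frac{\nu(G_lM_l(\varphi))}{\nu(G_l)}.
\]
Let $\eta_1=q_1$ and $\eta_l=\pi_{l-1}\otimes q_l$ for $l\geq2$. Then
$G_l\eta_l\propto\pi_l$ and $\pi_lM_l=\eta_{l+1}$, so
\begin{equation}\label{eq:flow}
\eta_{l+1}=\Phi_l(\eta_l),\qquad
\frac{\eta_l(G_lf_l)}{\eta_l(G_l)}-\eta_l(f_{l-1})=\pi_l(f_l)-\pi_{l-1}(f_{l-1}).
\end{equation}
For sample sizes $P_1,\dots,P_L\in\bbN$ the sampler runs as follows.
\begin{enumerate}
\item \textbf{Initialize}: set $\mu_1=\eta_1$.
\item \textbf{Iterate}: for $l=1,\dots,L$, draw $\theta_l^1,\dots,\theta_l^{P_l}$
i.i.d.\ from $\mu_l$, conditionally on the earlier levels. Let $\eta_l^{P_l}$ be
their empirical measure and, if $l<L$, set $\mu_{l+1}=\Phi_l(\eta_l^{P_l})$.
\item \textbf{Output}:
\begin{equation}\label{eq:est}
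\widehat\pi_L(f_L)=\sum_{l=1}^L\left\{
\frac{\eta_l^{P_l}(G_lf_l)}{\eta_l^{P_l}(G_l)}-\eta_l^{P_l}(f_{l-1})\right\}.
\end{equation}
\end{enumerate}

\subsection{Mathematical Result}

We work under the following assumption.
\begin{itemize}
\item[\textbf{(H)}] There are constants $c\geq1$ and $\beta>0$ such that, pointwise,
\begin{enumerate}
\item $c^{-1}\leq G_l\leq c$ and $|f_l|\leq c$ for all $l\geq1$;
\item $M_{l-1}\big(|G_l-1|^2+|f_l-f_{l-1}|^2\big)\leq c\,n_l^{-\beta}$ for all $l\geq2$.
\end{enumerate}
\end{itemize}

\begin{proposition}\label{prop:main}
Assume (H). There is a $C<\infty$, depending only on $c$ and $\beta$, such that for
all $L\in\bbN$ and $P_1,\dots,P_L\in\bbN$,
\begin{equation}\label{eq:main}
\bbE\big[(\widehat\pi_L(f_L)-\pi_L(f_L))^2\big]\leq C\sum_{l=1}^L\frac{1}{P_l\,n_l^{\beta}}.
\end{equation}
\end{proposition}

Let us check that this contains \cite[Proposition 3.1]{CJLS}. That result bounds
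the same quantity, for $P_1\geq\dots\geq P_L$ and some $\zeta\in(0,1)$, by
\[
C\left(\frac1{P_1}+\sum_{l=2}^L\frac1{P_ln_l^\beta}
+\sum_{2\leq l<k\leq L}\frac1{(n_ln_k)^{\beta/2}}
\left\{\frac{\zeta^{k-1}}{P_l}+\frac1{P_l^{1/2}P_k}\right\}\right),
\]
which is at least the right side of \eqref{eq:main} for every $\zeta\in(0,1)$. Its
hypothesis (A1) has five parts. Parts 1, 4 and 5 give, uniformly in the level and
the parameter,
\begin{gather*}
0<\underline C\leq p_l\leq\overline C,\qquad |f_l|\leq\overline C,\qquad
|p_l-p_{l-1}|\leq C|f_l-f_{l-1}|,\\
M_{l-1}(|f_l-f_{l-1}|^r)^{1/r}\leq Cn_l^{-\beta/2}\quad\text{for some }r\geq3.
\end{gather*}
For $l\geq2$ it follows that
$\underline C/\overline C\leq G_l\leq\overline C/\underline C$ and
$|G_l-1|\leq C|f_l-f_{l-1}|/\underline C$. Jensen's inequality then gives (H)2.
Part 2 (mixing), part 3 (a rate under the prior) and the bounds on
$\overline\pi_l$ in part 1 are not needed.

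\begin{remark}[Reading of (A1)]
We have made explicit two conventions of \cite{CJLS}. The bound on $f_l$ is printed
there without an absolute value, and no condition on $q_1$ is printed. The proof
there treats $f_l$ as a bounded function and applies results of \cite{BJLTZ} that
require every weight, including the first, to be bounded above and away from zero.
This is (H)1. For $G_1$ it holds when $q_1=\overline\pi_1$, and Remark
\ref{rem:first} shows that a finite second moment is in fact enough.
\end{remark}

The canonical complexity now follows from the usual MLMC allocation \cite{Giles}.

\begin{corollary}\label{cor:cost}
Assume (H), and that a sample at level $l$ costs $\mathcal O(n_l^\gamma)$ with
$0<\gamma<\beta$. Then $\pi(f):=\lim_l\pi_l(f_l)$ exists, and for
$\varepsilon\in(0,1)$ one can achieve
$\bbE[(\widehat\pi_L(f_L)-\pi(f))^2]=\mathcal O(\varepsilon^2)$ at cost
$\mathcal O(\varepsilon^{-2})$.
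\end{corollary}

\begin{proof}
For $l\geq2$, by \eqref{eq:flow}, (H) and $\eta_l=\pi_{l-1}M_{l-1}$,
\[
\pi_l(f_l)-\pi_{l-1}(f_{l-1})
=\eta_l\big((G_l-1)(f_l-\pi_l(f_l))+f_l-f_{l-1}\big)=\mathcal O(n_l^{-\beta/2}).
\]
So the limit exists and $\pi_L(f_L)-\pi(f)=\mathcal O(n_L^{-\beta/2})$. Take the
least $L$ with $n_L^{-\beta/2}\leq\varepsilon$, and
$P_l=\lceil\varepsilon^{-2}n_l^{-(\beta+\gamma)/2}\rceil$. As
$\sum_ln_l^{(\gamma-\beta)/2}<\infty$, the bound \eqref{eq:main} is
$\mathcal O(\varepsilon^2)$ and the cost is
$\mathcal O(\varepsilon^{-2}+n_L^\gamma)=\mathcal O(\varepsilon^{-2})$.
\end{proof}

\section{Trace class priors}\label{sec:tnn}

In this section we give a model satisfying (H). Gaussian weights make $f_l$
unbounded, which both (H) and the hypothesis of \cite{CJLS} exclude, so we use
uniform weights with the TNN scaling. For $z\in\bbR^n$ let
\[
f_l(z,\theta_l)=b_0+\sum_{j=1}^{n_l}v_j\,\sigma\Big(\sum_{i=1}^nA_{ji}z_i+b_j\Big),
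\]
where $\sigma$ is continuous and $|\sigma(t)|\leq|t|$, as for ReLU and $\tanh$. Fix
$\alpha>1$, and let $b_0$, $j^{\alpha/2}v_j$, $j^{\alpha/2}b_j$ and
$(ij)^{\alpha/2}A_{ji}$ be independent and uniform on $[-1,1]$. Take $\Theta_l$ to
be the support of this prior, $q_1=\overline\pi_1$, and a Gaussian regression
likelihood.

For $z\in\{x,x_1,\dots,x_N\}$ the $j$th summand is at most $Cj^{-\alpha}$ in absolute
value, so $f_l(z,\cdot)$ is bounded uniformly in $l$. The likelihood is a fixed
smooth positive function of the outputs at $x_1,\dots,x_N$. Hence (H)1 holds and
\[
|G_l-1|\leq C\sum_{i=1}^N|f_l(x_i,\cdot)-f_{l-1}(x_i,\cdot)|.
\]
Under $M_{l-1}(\theta,\cdot)$ the summands with $n_{l-1}<j\leq n_l$ are independent
and centered, so
\[
M_{l-1}\big(|f_l(z,\cdot)-f_{l-1}(z,\cdot)|^2\big)
\leq C\sum_{j>n_{l-1}}j^{-2\alpha}\leq Cn_l^{-(2\alpha-1)}.
\]
Thus (H) holds with $\beta=2\alpha-1$, the rate of \cite[Section 4]{CJLS}, for every
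choice of invariant kernels $K_l$.

\section{Conclusion}\label{sec:conc}

The MSE bound of \cite{CJLS} reduces to a statement about one i.i.d.\ sample, and it
holds without cross terms. Mixing is unnecessary because the weights approach one
at a summable rate. The argument does use that rate, so it does not replace
\cite[Theorem 3.1]{BJLTZ} for weights that do not decay. Its constant can also be
large, and good mixing may reduce the error in practice. Unbounded networks with
Gaussian priors remain outside both our result and that of \cite{CJLS}.

\appendix

\section{Proofs for Proposition \ref{prop:main}}\label{app:proofs}

We give the main argument first and then the two lemmas that it uses. Write
$\|Z\|_2=\bbE[Z^2]^{1/2}$ and $h_l=n_l^{-\beta/2}$. Unless stated otherwise, $C$ is a
constant that depends only on $c$ and $\beta$ and may change from line to line.
Since $n_l=2^l$,
\begin{equation}\label{eq:tail}
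\sum_{k\geq l}h_k\leq Ch_l.
\end{equation}
Let $Q_l(\varphi)=G_lM_l(\varphi)$ and $Q_{l,k}=Q_lQ_{l+1}\cdots Q_{k-1}$, with
$Q_{l,l}$ the identity. For $l\leq k$ and a probability measure $\nu$ on $\Theta_l$,
set
\begin{equation}\label{eq:R}
R_{l,k}(\nu)=\frac{\nu(Q_{l,k}(G_kf_k))}{\nu(Q_{l,k}(G_k))}
-\frac{\nu(Q_{l,k}(f_{k-1}))}{\nu(Q_{l,k}(1))}.
\end{equation}
This is the $k$th increment that one would obtain by starting from $\nu$ at level
$l$ and making no further sampling error.

\begin{proof}[Proof of Proposition \ref{prop:main}]
We have $\Phi_l(\nu)=\nu Q_l/\nu(G_l)$, and the factor $\nu(G_l)$ cancels in each
ratio of \eqref{eq:R}. Hence $R_{l+1,k}(\Phi_l(\nu))=R_{l,k}(\nu)$ for $l<k$. In
particular $R_{l+1,k}(\mu_{l+1})=R_{l,k}(\eta_l^{P_l})$ and, by \eqref{eq:flow},
$R_{1,k}(\mu_1)=R_{k,k}(\eta_k)$. The error of the $k$th increment therefore
telescopes:
\[
R_{k,k}(\eta_k^{P_k})-R_{k,k}(\eta_k)
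=\sum_{l=1}^k\big\{R_{l,k}(\eta_l^{P_l})-R_{l,k}(\mu_l)\big\}.
\]
Sum over $k\leq L$, use \eqref{eq:flow} and \eqref{eq:est}, and exchange the sums:
\[
\widehat\pi_L(f_L)-\pi_L(f_L)=\sum_{l=1}^LX_l,\qquad
X_l=\sum_{k=l}^L\big\{R_{l,k}(\eta_l^{P_l})-R_{l,k}(\mu_l)\big\}.
\]

Let $\cF_l$ be generated by the particles of levels $1,\dots,l$, with $\cF_0$
trivial, and put $B_l=\bbE[X_l|\cF_{l-1}]$. Given $\cF_{l-1}$, the measure
$\eta_l^{P_l}$ is the empirical measure of an i.i.d.\ sample from $\mu_l$. By Lemmas
\ref{lem:ratio} and \ref{lem:Q} below, the $k$th term of $X_l$ has conditional $L^2$
norm at most $Ch_k/\sqrt{P_l}$, and conditional mean at most $Ch_k/P_l$ in absolute
value. The triangle inequality and \eqref{eq:tail} give
\[
\|X_l\|_2\leq\frac{Ch_l}{\sqrt{P_l}},\qquad |B_l|\leq\frac{Ch_l}{P_l}.
\]
The martingale differences $X_l-B_l$ are orthogonal and
$\|X_l-B_l\|_2\leq\|X_l\|_2$, so
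\[
\Big\|\sum_{l=1}^LX_l\Big\|_2^2
\leq C\sum_{l=1}^L\frac{h_l^2}{P_l}+C\Big(\sum_{l=1}^L\frac{h_l}{P_l}\Big)^2.
\]
Finally, by $P_k\geq1$ and \eqref{eq:tail},
\[
\Big(\sum_{l=1}^L\frac{h_l}{P_l}\Big)^2
\leq2\sum_{l=1}^L\frac{h_l}{P_l}\sum_{k=l}^L\frac{h_k}{P_k}
\leq C\sum_{l=1}^L\frac{h_l^2}{P_l}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $\mu^P$ be the empirical measure of $P$ i.i.d.\ samples from a probability
measure $\mu$. Let $\lambda\geq1$ and $h>0$, and let $a,b,a',b'$ be measurable
functions with
\begin{equation}\label{eq:hyp}
|a|,|a'|\leq\lambda,\qquad \lambda^{-1}\leq b,b'\leq\lambda,\qquad
\mu\big(|a-a'|^2+|b-b'|^2\big)\leq\lambda h^2.
\end{equation}
Put $R(\nu)=\nu(a)/\nu(b)-\nu(a')/\nu(b')$ and $\Delta=R(\mu^P)-R(\mu)$. Then, with
$C$ depending only on $\lambda$,
\[
\|\Delta\|_2\leq\frac{Ch}{\sqrt P},\qquad |\bbE[\Delta]|\leq\frac{Ch}{P}.
\]
\end{lemma}

\begin{proof}
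Define
\[
w=\frac{b}{\mu(b)},\qquad u=\frac{a-\mu(a)w}{\mu(b)},\qquad
e=\frac{\mu^P(u)}{\mu^P(w)}=\frac{\mu^P(a)}{\mu^P(b)}-\frac{\mu(a)}{\mu(b)},
\]
and define $w',u',e'$ in the same way from $a',b'$. Then $\mu(u)=\mu(u')=0$,
$\mu(w)=\mu(w')=1$ and $w,w'\geq\lambda^{-2}$. The pair $(u,w)$ is a smooth, hence
bounded and Lipschitz, function of $(a,b,\mu(a),\mu(b))$ on the box
$([-\lambda,\lambda]\times[\lambda^{-1},\lambda])^2$. So \eqref{eq:hyp} and Jensen's
inequality give $\mu(|u-u'|^2+|w-w'|^2)\leq Ch^2$. Since
$\|\mu^P(\varphi)\|_2^2=\mu(\varphi^2)/P$ whenever $\mu(\varphi)=0$, we obtain
\[
\|\mu^P(u-u')\|_2+\|\mu^P(w-w')\|_2\leq\frac{Ch}{\sqrt P},\qquad
\|\mu^P(w-1)\|_2+\|e'\|_2\leq\frac{C}{\sqrt P},\qquad |e'|\leq C.
\]
Now $\Delta=e-e'$. Subtracting $e'\mu^P(w')=\mu^P(u')$ from $e\,\mu^P(w)=\mu^P(u)$
yields
\begin{equation}\label{eq:key}
\Delta\,\mu^P(w)=\mu^P(u-u')-e'\,\mu^P(w-w').
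\end{equation}
The first claim follows because $\mu^P(w)\geq\lambda^{-2}$. Taking expectations in
\eqref{eq:key} gives
\[
\bbE[\Delta]=-\bbE\big[\Delta\,\mu^P(w-1)\big]-\bbE\big[e'\,\mu^P(w-w')\big],
\]
and the second claim follows from the first by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:Q}
Assume (H). There is a $\lambda\geq1$, depending only on $c$ and $\beta$, such that
for all $1\leq l\leq k\leq L$ and every realization of $\mu_l$, the functions
\[
a=Q_{l,k}(G_kf_k),\qquad b=Q_{l,k}(G_k),\qquad a'=Q_{l,k}(f_{k-1}),\qquad b'=Q_{l,k}(1)
\]
satisfy \eqref{eq:hyp} with $\mu=\mu_l$ and $h=h_k$.
\end{lemma}

\begin{proof}
For $k\geq2$, (H) gives $M_{k-1}(G_k)\geq c^{-1}$ and $|M_{k-1}(G_k)-1|\leq Ch_k$.
Therefore $|\log M_{k-1}(G_k)|\leq Ch_k$. So for $k>l$ the function
$Q_{l,k}(G_k)=Q_{l,k-1}(G_{k-1}M_{k-1}(G_k))$ lies within a factor $e^{\pm Ch_k}$ of
$Q_{l,k-1}(G_{k-1})=Q_{l,k}(1)$. For $k=l$ we have $b=G_l$ and $b'=1$. Induction on
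$k$ and $\sum_kh_k<\infty$ now give $C^{-1}\leq b,b'\leq C$. Also $|a|\leq cb$ and
$|a'|\leq cb'$.

The differences $a-a'$ and $b-b'$ have the form $Q_{l,k}(\varphi)$, with
\[
\varphi=(G_k-1)f_k+(f_k-f_{k-1})\qquad\text{and}\qquad\varphi=G_k-1
\]
respectively. We must show that $\mu_l(Q_{l,k}(\varphi)^2)\leq Ch_k^2$. For $k=1$ this
holds because $\varphi$ is bounded and $h_1$ is a constant. For $k\geq2$, (H) gives
$M_{k-1}(\varphi^2)\leq Ch_k^2$. If $l=k$ this is enough, since $\mu_k$ is a mixture
of the measures $M_{k-1}(\theta,\cdot)$. If $l<k$, then pointwise
$|Q_{l,k}(\varphi)|\leq b'\sup M_{k-1}(|\varphi|)\leq Ch_k$.
\end{proof}

This completes the proof of Proposition \ref{prop:main}.

\begin{remark}[The first weight]\label{rem:first}
The bounds on $G_1$ in (H) can be replaced by $G_1>0$ and $\eta_1(G_1^2)<\infty$, with
$C$ then depending also on $\eta_1(G_1)$ and $\eta_1(G_1^2)$. Only $X_1$ is affected.
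It can be split off by the triangle inequality, so it suffices to bound each of its
terms $\Delta$ by $Ch_k/\sqrt{P_1}$ in $L^2$. With $\mu=\eta_1$ and $P=P_1$, write
\eqref{eq:key} as
\[
\Delta=\mu^P(u-u')-e'\,\mu^P(w-w')-\Delta\,\mu^P(w-1).
\]
For $l=1<k$, the proof of Lemma \ref{lem:Q} gives $C^{-1}G_1\leq b,b'\leq CG_1$ and
$|a-a'|+|b-b'|\leq Ch_kG_1$, as well as $|a|\leq cb$ and $|a'|\leq cb'$. Hence
$|\Delta|\leq Ch_k$, $|e'|\leq2c$, $w\leq CG_1$ and $|u-u'|+|w-w'|\leq Ch_kG_1$. For
$k=1$ we have $u'=0$, $e'=0$, $|\Delta|\leq2c$ and $|u|+w\leq CG_1$. In both cases
each of the three terms on the right has $L^2$ norm at most $Ch_k/\sqrt{P_1}$.
\end{remark}

\end{document}
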